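# Blind Tensor Subspace Clustering with Outliers: Exact Recovery at Full Tubal Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for tensor subspace clustering assume that the transform defining the t-product is known. Existing methods for learning the transform seek one under which the data have low tubal rank, and with many clusters there is no such transform. This paper gives a polynomial-time algorithm that exactly recovers the transform, the clusters and the outliers in this regime. The transform may be any real invertible matrix. For an $n_1\times n_2\times n_3$ tensor with $n_3=O(n_1)$ at least polylogarithmic, the algorithm handles polynomially many random tensor subspaces of dimension $r\le 0.99n_1$. It needs only $r$ times a polylogarithmic number of Gaussian samples per cluster. It tolerates any constant fraction of diffuse outliers, together with order $r$ further outliers of arbitrary magnitude. With $r$ samples per cluster, no method can recover the transform exactly. The guarantee extends to deterministic subspaces that satisfy two geometric conditions.

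## 1 INTRODUCTION

We study the clustering of third-order tensor data with outliers when the tensor algebra is unknown. We observe

$$\mathcal X=\mathcal L_0+\mathcal E_0\in\mathbb R^{n_1\times n_2\times n_3},$$

whose lateral slices are the samples. The nonzero slices of $\mathcal E_0$ are outliers. Those of $\mathcal L_0$ lie in $c$ tensor subspaces of dimension $r$, defined through an invertible transform $L$ along the third mode. From $\mathcal X$ we wish to find $L$, the clusters and the outliers. We call this problem *blind* tensor subspace clustering.

For vector data, subspace clustering has a mature theory (Soltanolkotabi and Candès, 2012; Elhamifar and Vidal, 2013; Liu et al., 2013). Vectorization, however, turns a tensor subspace of dimension $r$ into a linear subspace of dimension $rn_3$. A generic cluster then needs more than $rn_3$ samples before any of them is a linear combination of the others. Under the t-product, $r+1$ samples suffice. This saving is a main attraction of tensor methods (Kernfeld et al., 2014; Zhou et al., 2021).

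To obtain the saving, these methods must be given $L$. Wu (2024) proposes an outlier-robust tensor low-rank representation (OR-TLRR) for a given transform and leaves the learning of the transform open. Since $L$ has $n_3^2$ entries, learning it might cost as much as vectorizing. There is also a circularity. Each cluster has low tubal rank, but a union of many clusters has full tubal rank under every transform. Thus the clusters seem to be needed to find $L$, and $L$ to find the clusters.

We show that the circularity can be broken in polynomial time while keeping nearly all of the saving. Our contributions are as follows.

- We give an algorithm that recovers an arbitrary real invertible transform, the clusters and the outliers exactly. The subspaces may intersect, and there is no bound on their total dimension (Theorem 2).
- For random subspaces and inlier fraction $\alpha$, we show that about $(r/\alpha)(1+n_3/n_1)^2$ samples per cluster suffice. The number of clusters enters only through logarithms (Theorem 3).
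- We prove that exact recovery of $L$ is impossible with at most $r$ samples per cluster (Theorem 4).

For example, let $n_1=n_3=d$ and $r=d/2$. Take $d^{10}$ random clusters, and let 99% of the samples be diffuse outliers. Then $O(d\log^4d)$ samples per cluster suffice, although each vectorized subspace has dimension $d^2/2$.

## 2 RELATED WORK

Clustering under the t-product was introduced by Kernfeld et al. (2014) and analyzed further by Aeron and Kernfeld (2015). Low-rank representation was carried over to tensors by Zhou et al. (2021), and to sample-specific outliers by Wu (2024). These guarantees take the transform as given, and those based on low-rank representation also restrict the total tubal rank. Our sampling model is a Gaussian tensor version of the semi-random model of Soltanolkotabi and Candès (2012).

Data-dependent transforms have been proposed for tensor completion (Song et al., 2020; Kong et al., 2021). Newman and Keegan (2024) optimize over orthogonal transforms and analyze invariances and convergence. These works do not prove recovery of a transform that generated the data. For a single subspace without outliers, finding $L$ amounts to finding a low-rank basis of a matrix space (Nakatsukasa et al., 2017), or to a block term decomposition. The algebraic algorithms of Domanov and De Lathauwer (2020) need a dimension of about $rn_3$, and that of Johnston et al. (2023) takes time $(n_1n_2)^{O(r)}$. None of these applies when the frontal slices span no rank-deficient matrix. Free component analysis (Wu and Nadakuditi, 2019) also unmixes matrices, but does not address clusters or outliers.

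Several of our ingredients come from elsewhere. Diagonalizing weighted second moments is the principle of second-order source separation (Belouchrani et al., 1997). There the useful weightings are known beforehand, whereas we must find them. Our Gaussian rounding follows Ma et al. (2016) and Schramm and Steurer (2017), and its analysis uses the shift argument behind the dual Sudakov inequality (Ledoux and Talagrand, 1991). Trimming by leverage follows Dunagan and Vempala (2004). Thresholding inner products is in the spirit of Heckel and Bölcskei (2015). Our nuclear norm program is a matrix analogue of the linear program of Spielman et al. (2012).

## 3 NOTATIONS AND PRELIMINARIES

### 3.1 Notations

We write $X_j\in\mathbb R^{n_1\times n_3}$ for the $j$-th lateral slice of $\mathcal X$, and set $N=n_1+n_2+n_3$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The Euclidean norm is $|\cdot|$, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. For matrices $Z_j$, an index set $J$ and a vector $x$, we let $Z_J[x]$ be the matrix with columns $Z_jx$, $j\in J$. The space of traceless symmetric $n_1\times n_1$ matrices is $\mathbb S_0$, and $(E_i)$ is an orthonormal basis of it.

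### 3.2 Preliminaries

Let $L\in\mathbb R^{n_3\times n_3}$ be invertible, with rows $l_1^T,\dots,l_{n_3}^T$. The t-product $*_L$ applies $L$ along the third mode, multiplies corresponding frontal slices, and transforms back (Kernfeld et al., 2015). In the transform domain, sample $j$ is

$$S_j=X_jL^T,$$

and its $k$-th column is $X_jl_k$.

**Definition 1 (Tubal rank).** The tubal rank of $\mathcal X$ under $L$ is $\max_k\operatorname{rank}[X_1l_k,\dots,X_{n_2}l_k]$.

**Definition 2 (Tensor subspace).** A tensor subspace of dimension $r$ is the t-linear span of $r$ t-linearly independent lateral slices. Equivalently, it is a set $\{X:Xl_k\in U_k\text{ for all }k\}$, where each $U_k\subset\mathbb R^{n_1}$ is a subspace of dimension $r$.

Permuting or rescaling the rows of $L$ does not change these notions. Recovery of $L$ always means recovery up to these operations.

## 4 BLIND TENSOR SUBSPACE CLUSTERING

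This section presents the model, the algorithm and its guarantee. All proofs are in the supplementary material.

### 4.1 Formulation

The sample indices are partitioned into unknown sets $\Omega_1,\dots,\Omega_c,\Theta_0,\Theta$. Cluster $\ell$ has $r$-dimensional subspaces $U_{\ell k}$ with orthogonal projectors $P_{\ell k}$.

- **Inliers.** For $j\in\Omega_\ell$, column $k$ of $S_j$ is $\mathcal N(0,P_{\ell k}/r)$.
- **Diffuse outliers.** For $j\in\Theta_0$, every column of $S_j$ is $\mathcal N(0,I/n_1)$. For orthogonal $L$, these are white Gaussian outliers with the same energy as the inliers, as in the experiments of Wu (2024).
- **Arbitrary outliers.** For $j\in\Theta$, the sample $X_j$ is any fixed matrix. It may depend on $L$ and on the subspaces, but not on the Gaussian draws.

All the Gaussian columns are independent. The subspaces are called *random* if the $U_{\ell k}$ are independent and uniformly distributed.

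### 4.2 Limits of Vector and Low-Rank Representations

In the regime of interest, neither of the usual kinds of linear dependence is present.

**Theorem 1.** *The following hold almost surely.*

1. *If $|\Omega_\ell|\le rn_3$, the vectorized samples of cluster $\ell$ are linearly independent.*
2. *If the subspaces are random and $c\ge n_1+n_3$, then $\mathcal L_0$ has tubal rank $n_1$ under every invertible transform.*

What remains is a small anisotropy in each transformed slice,

$$\Delta_k=\sum_{\ell=1}^c\frac{|\Omega_\ell|}{n_2}\Big(\frac{P_{\ell k}}r-\frac I{n_1}\Big).$$

For $G\in\mathbb S_0$, the matrix $n_2^{-1}\sum_{j\notin\Theta}S_j^TGS_j$ has expectation

$$D(G)=\operatorname{diag}\big(\langle\Delta_1,G\rangle,\dots,\langle\Delta_{n_3},G\rangle\big).$$

The choice $G=\Delta_k$ would therefore point to the $k$-th row of $L$. But $\Delta_k$ is unknown, and for a random $G$ the sampling error overwhelms $D(G)$ at our sample sizes. We use a semidefinite program to suppress this error until a random $G$ succeeds with inverse-polynomial probability.

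### 4.3 The Algorithm

The inputs are $\mathcal X$, $r$, and the parameters $\eta,\beta,\gamma$ of Section 4.4. Set

$$q=\lfloor\eta^2r/100\rfloor,\qquad \mu^2=50\beta\log N,\qquad t=40\sqrt{\log(4n_3)}/\eta,$$

$$\mathcal G=\{G\in\mathbb S_0:\ \|G\|_F\le1/\gamma,\ \|G\|\le1/(r\gamma^2)\}.$$

**Algorithm 1 (Approximate transform).**

1. *Trim and whiten.* Let $W=(n_2^{-1}\sum_jX_j^TX_j)^{-1/2}$. While some sample has $\|X_jW\|^2>2\mu^2$, replace it by zero and recompute $W$. Then put $Y_j=X_jW$ and
$$\Gamma_w(G)=\frac1{n_2}\sum_jw_jY_j^TGY_j.$$
Write $\Gamma$ for this map when all weights equal one.

2. *Denoise.* Find $w\in[0,1]^{n_2}$ with $\sum_j(1-w_j)\le q$, and a linear map $\Psi$ from $\mathbb S_0$ to the symmetric $n_3\times n_3$ matrices, such that
$$\|\Psi(G)-\Gamma_w(G)\|_F\le\frac{\eta\gamma}{20}\|G\|_F\quad(G\in\mathbb S_0),\qquad\sum_i\Psi(E_i)^2\preceq2\gamma^2I.\tag{1}$$

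3. *Round.* Repeat the following $\lceil50e^{t^2/2}\log N\rceil$ times. Draw a standard Gaussian $G\in\mathbb S_0$, put $M=\Psi(G)/(t\gamma)$, and compute
$$\widehat G\in\arg\min_{G'\in\mathcal G}\|\Gamma(G')-M\|.$$
If the two largest eigenvalues of $\Gamma(\widehat G)$ differ by at least $\eta/2$, take a top unit eigenvector $x$. Keep it unless $|\langle x,x'\rangle|>1/2$ for some $x'$ already kept.

4. Return $W$, the samples $Y_j$, and the kept vectors $x_k$.

**Algorithm 2 (Blind clustering).**

1. *Compare.* For each pair $i\ne j$, run Algorithm 1 on a copy of the data with $X_i$ and $X_j$ replaced by zero. Join $i$ and $j$ if the original samples satisfy
$$T_{ij}:=\frac r{n_3}\sum_k\langle X_iWx_k,\,X_jWx_k\rangle^2\ge1-\frac\eta2.$$

2. *Group.* Let $V_i$ consist of $i$ and its neighbors. Call $i$ a seed if $|V_i|>2q+1$ and more than $q$ indices $j$ satisfy $|V_i\triangle V_j|\le q$. Each seed gives a group $\{j:|V_i\triangle V_j|\le2q\}$. Keep a group unless it shares more than $q$ indices with one already kept.

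3. *Make the transform exact.* Run Algorithm 1 on all the data, and take any kept group $J$. For each $k$, solve
$$\widehat x_k=\arg\min_x\|Y_J[x]\|_*\quad\text{s.t.}\quad\langle x_k,x\rangle=1,\tag{2}$$
and output $\widehat l_k=W\widehat x_k$.

4. *Remove remaining outliers.* For each kept group $J$ and each $k$, form the projector onto the row space of $X_J[\widehat l_k]$. Take the largest connected component of the graph of its nonzero entries. Output the intersection of these components over $k$ as a cluster.

The projector in the last step is the noiseless low-rank representation of Liu et al. (2013).

Both constraints in (1) are spectral norm bounds on matrices that are affine in $(w,\Psi)$. Every optimization above is therefore a semidefinite program of polynomial size. As is customary in exact recovery, we use real arithmetic and count such programs as solved exactly in polynomial time. The total time is then $N^{O(1/\eta^2)}$.

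### 4.4 Exact Recovery Performance Guarantee

Fix $\eta\in(0,1)$. Let $\beta\ge1$ satisfy $\|\sum_kP_{\ell k}\|\le\beta r$ for every $\ell$.

**Separation Condition.** We have $r\le(1-\eta)n_1$, and for all $k\ne k'$ and $\ell\ne\ell'$,

$$\operatorname{tr}(P_{\ell k}P_{\ell k'})\le(1-\eta)r,\qquad\frac1{n_3}\sum_k\operatorname{tr}(P_{\ell k}P_{\ell'k})\le(1-\eta)r.\tag{3}$$

This excludes only near coincidence. Two subspaces may share most of their dimensions.

**Contrast Condition.** For some $\gamma>0$ and all $k\ne k'$,

$$\|\Delta_k\|_F\le\gamma,\qquad\langle\Delta_k,\Delta_k-\Delta_{k'}\rangle\ge\eta\gamma^2.\tag{4}$$

The anisotropies may be very small, provided they have comparable sizes and different directions.

An arbitrary outlier could be placed inside one of the tensor subspaces, where it cannot be recognized. The following condition excludes this. It is used only in the last part of the theorem.

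**Unambiguity Condition.** For every $\ell$ there is at least one $k$ with $U_{\ell k}\cap\operatorname{span}\{X_jl_k:j\in\Theta\}=\{0\}$.

When $|\Theta|\le n_1-r$, this holds almost surely after any perturbation of the arbitrary outliers that has a density, however small.

**Theorem 2.** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Assume (3) and (4), put $K=C_\eta\beta^2\log^4N$, and suppose that*

$$\min_\ell|\Omega_\ell|\ge Kr,\qquad n_2\gamma^2\ge K,\qquad n_3\ge C_\eta\log^4N,\qquad|\Theta|\le\eta^2r/100.\tag{5}$$

*Then for every real invertible $L$, with probability at least $1-N^{-10}$, Algorithm 2 achieves the following.*

1. *The vectors $\widehat l_k$ are the rows of $L$, up to order and scale.*
2. *It outputs exactly $c$ clusters, and after relabeling $\Omega_\ell\subseteq\widehat\Omega_\ell\subseteq\Omega_\ell\cup\Theta$.*
3. *Under the unambiguity condition, $\widehat\Omega_\ell=\Omega_\ell$ for all $\ell$. Hence $\mathcal L_0$, $\mathcal E_0$ and all the tensor subspaces are recovered exactly.*

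The condition number of $L$ and the magnitudes of the arbitrary outliers play no role.

## 5 RANDOM TENSOR SUBSPACES

For random subspaces the geometric conditions hold automatically.

**Theorem 3.** *For every $\xi\in(0,1)$ there is a constant $C_\xi$ with the following property. Let the subspaces be random, let every cluster have $s$ samples, and let $\alpha=cs/n_2$. Suppose that*

$$C_\xi\log N\le r\le(1-\xi)n_1,\qquad n_3\ge C_\xi\log^4N,\qquad|\Theta|\le r/C_\xi,$$

$$s\ge C_\xi\,\frac r\alpha\Big(1+\frac{n_3}{n_1}\Big)^2\log^4N.$$

*Then the conclusions of Theorem 2 hold with probability at least $1-2N^{-10}$, in time $N^{O(1/\xi^2)}$. The parameters $\eta,\beta,\gamma$ depend only on $\xi,r,c,s$ and the dimensions.*

The number of clusters drops out through a cancellation. The squared contrast $\gamma^2$ decreases like $1/c$, while the number of samples that share the transform grows like $c$.

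**Theorem 4.** *Let the subspaces be random, let $\Theta=\emptyset$, and let every cluster have at most $r$ samples. Then any estimator, efficient or not, recovers $L$ with probability zero, except for countably many $L$ up to order and scale of the rows.*

Thus, for constant $\alpha$ and $n_3=O(n_1)$, the cluster size in Theorem 3 is optimal up to a factor $O(\log^4N)$. At that cluster size, so is the number of arbitrary outliers, since $s$ of them can form a spurious cluster.

## 6 CONCLUSION

We showed that tensor subspace clustering does not need the transform in advance, nor a data tensor of low rank. The transform, the clusters and the outliers can be recovered exactly in polynomial time from nearly the minimum number of samples per cluster.

The result concerns noiseless Gaussian samples and real transforms, so the complex Fourier transform is not covered as stated. The exponent of the running time is large, and we report no experiments. We do not know whether the dependence on $\alpha$ and $n_3/n_1$ is optimal. A practical algorithm with the same guarantee, and an extension to missing entries, remain open.

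## References

Aeron, S. and Kernfeld, E. (2015). Group-invariant subspace clustering. arXiv:1510.04356.

Belouchrani, A., Abed-Meraim, K., Cardoso, J.-F., and Moulines, E. (1997). A blind source separation technique using second-order statistics. *IEEE Trans. Signal Process.*, 45.

Domanov, I. and De Lathauwer, L. (2020). On uniqueness and computation of the decomposition of a tensor into multilinear rank-$(1,L_r,L_r)$ terms. *SIAM J. Matrix Anal. Appl.*, 41.

Dunagan, J. and Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. *J. Comput. Syst. Sci.*, 68.

Elhamifar, E. and Vidal, R. (2013). Sparse subspace clustering: Algorithm, theory, and applications. *IEEE TPAMI*, 35.

Heckel, R. and Bölcskei, H. (2015). Robust subspace clustering via thresholding. *IEEE Trans. Inf. Theory*, 61.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Johnston, N., Lovitz, B., and Vijayaraghavan, A. (2023). Computing linear sections of varieties: Quantum entanglement, tensor decompositions and beyond. *FOCS*.

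Kernfeld, E., Aeron, S., and Kilmer, M. (2014). Clustering multi-way data: A novel algebraic approach. arXiv:1412.7056.

Kernfeld, E., Kilmer, M., and Aeron, S. (2015). Tensor-tensor products with invertible linear transforms. *Linear Algebra Appl.*, 485.

Kong, H., Lu, C., and Lin, Z. (2021). Tensor Q-rank: New data dependent definition of tensor rank. *Mach. Learn.*, 110.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liu, G., Lin, Z., Yan, S., Sun, J., Yu, Y., and Ma, Y. (2013). Robust recovery of subspace structures by low-rank representation. *IEEE TPAMI*, 35.

Ma, T., Shi, J., and Steurer, D. (2016). Polynomial-time tensor decompositions with sum-of-squares. *FOCS*.

Meckes, E. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Nakatsukasa, Y., Soma, T., and Uschmajew, A. (2017). Finding a low-rank basis in a matrix subspace. *Math. Program.*, 162.

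Newman, E. and Keegan, K. (2024). Optimal matrix-mimetic tensor algebras via variable projection. arXiv:2406.06942.

Schramm, T. and Steurer, D. (2017). Fast and robust tensor decomposition with applications to dictionary learning. *COLT*.

Soltanolkotabi, M. and Candès, E. J. (2012). A geometric analysis of subspace clustering with outliers. *Ann. Statist.*, 40.

Song, G., Ng, M. K., and Zhang, X. (2020). Robust tensor completion using transformed tensor singular value decomposition. *Numer. Linear Algebra Appl.*, 27.

Spielman, D., Wang, H., and Wright, J. (2012). Exact recovery of sparsely-used dictionaries. *COLT*.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12.

Wu, H. and Nadakuditi, R. R. (2019). Free component analysis: Theory, algorithms and applications. arXiv:1905.01713.

Wu, T. (2024). Robust data clustering with outliers via transformed tensor low-rank representation. *AISTATS*. arXiv:2307.09055.

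Zhou, P., Lu, C., Feng, J., Lin, Z., and Yan, S. (2021). Tensor low-rank representation for data recovery and clustering. *IEEE TPAMI*, 43.

# Supplementary Material

## A EXTENSION OF PRELIMINARIES

### A.1 Notations

We abbreviate $d=n_1$, $n=n_2$ and $m=n_3$. The letter $C$ denotes absolute constants. For $j\notin\Theta$, let $\Sigma_{jk}$ be the covariance of column $k$ of $S_j$. Taking traces in the definition of $\beta$ gives $\beta\ge m/d$. Hence inliers and diffuse outliers alike satisfy

$$\operatorname{tr}\Sigma_{jk}=1,\qquad\|\Sigma_{jk}\|\le\frac1r,\qquad\mathbb ES_j^TS_j=I,\qquad\mathbb ES_jS_j^T=\sum_k\Sigma_{jk}\preceq\beta I.\tag{6}$$

We put $p=2\log N$, and write $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$ for a random scalar or matrix. By Markov's inequality, $\|Z\|\le e^{11}\|Z\|_{L^p}$ with probability at least $1-N^{-22}$.

### A.2 Preliminaries

We use four published results.

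**(F1) Gaussian matrices** (Tropp, 2012). Let $Z$ be a centered $d_1\times d_2$ matrix with jointly Gaussian entries, and let $\sigma^2=\max(\|\mathbb EZZ^T\|,\|\mathbb EZ^TZ\|)$. Then
$$\mathbb P(\|Z\|\ge u)\le(d_1+d_2)e^{-u^2/(2\sigma^2)}.$$
Integrating gives $\|Z\|_{L^p}\le C\sigma\sqrt{\log N}$ when $d_1,d_2\le N^2$.

**(F2) Matrix Chernoff** (Tropp, 2012). Let $0\preceq Z_i\preceq I$ be independent $d\times d$ matrices, and let $\lambda=\|\sum_i\mathbb EZ_i\|$. Then $\mathbb P(\|\sum_iZ_i\|\ge u)\le d(e\lambda/u)^u$ for $u\ge e\lambda$.

**(F3) Hypercontractivity** (Janson, 1997). A polynomial $f$ of degree at most $a$ in Gaussian variables satisfies $\|f\|_{L^u}\le(u-1)^{a/2}\|f\|_{L^2}$ for $u\ge2$.

**(F4) Concentration on rotations** (Meckes, 2019). Let $d\ge3$, and let $f$ be $\lambda$-Lipschitz on $SO(d)$ in the Frobenius norm. Under Haar measure, $f-\mathbb Ef$ is subgaussian with variance proxy $C\lambda^2/d$.

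**Lemma 1.** *Let $A$ be a fixed set of indices outside $\Theta$. With probability at least $1-N^{-20}$, we have $\|S_j\|\le\mu$ for all $j\in A$,*

$$\Big\|\sum_{j\in A}S_j^TS_j-|A|I\Big\|\le C\beta\sqrt{|A|}\log N,$$

*and, simultaneously for all $G\in\mathbb R^{d\times d}$,*

$$\Big\|\sum_{j\in A}\Big(S_j^TGS_j-\operatorname{diag}(\langle\Sigma_{jk},G\rangle)_k\Big)\Big\|_F\le C\beta\sqrt{|A|}\log N\,\|G\|_F.$$

*Proof.* By (6) and (F1),

$$\mathbb P(\|S_j\|>\mu)\le N^{-24}.\tag{7}$$

Moreover, $\rho=\max_{j\in A}\|S_j\|$ satisfies $\|\rho\|_{L^p}\le N^{1/p}\max_j\|S_j\|_{L^p}\le C\sqrt{\beta\log N}$.

Let $S'$ be an independent copy of $S=(S_j)_{j\in A}$, and let $B$ be a matrix-valued bilinear map. The families $u=(S+S')/\sqrt2$ and $v=(S-S')/\sqrt2$ are again independent copies of $S$, and
$$B(S,S)-B(S',S')=B(u,v)+B(v,u).$$
Jensen's inequality therefore gives
$$\|B(S,S)-\mathbb EB(S,S)\|_{L^p}\le2\|B(S,S')\|_{L^p}.$$

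Apply this to $B(S,S')=\sum_jS_j^TS_j'$ and to $B(S,S')=\sum_jS_j\otimes S_j'$. Given $S$, each is a centered Gaussian matrix, and (6) gives $\sigma^2\le|A|\beta\rho^2$ in both cases. By (F1),
$$\|B(S,S')\|_{L^p}\le C\sqrt{|A|\beta\log N}\,\|\rho\|_{L^p}\le C\beta\sqrt{|A|}\log N.$$

The map $G\mapsto S_j^TGS_j$ has matrix $(S_j\otimes S_j)^T$, and its expectation is $G\mapsto\operatorname{diag}(\langle\Sigma_{jk},G\rangle)_k$. Markov's inequality and (7) finish the proof. ∎

## B PROOF OF THEOREM 1

The vectorized samples of a cluster are independent nondegenerate Gaussian vectors in a space of dimension $rm$. This proves part 1.

For part 2, choose one sample from each of $d+m$ clusters. Averaged over the random subspaces, these samples are independent and have densities on $\mathbb R^{d\times m}$. If a transformed slice of $\mathcal L_0$ had rank below $d$, there would be nonzero $u,x$ with $u^TX_jx=0$ for all the chosen samples. But $d+m$ generic bilinear forms have no common zero on $\mathbb P^{d-1}\times\mathbb P^{m-1}$, which has dimension $d+m-2$. ∎

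## C PROOF OF THEOREM 2

Put $\delta=1/(\sqrt{C_\eta}\log N)$. Then

$$\frac{\beta\log N}{\sqrt K}=\delta,\qquad\frac{\mu^2}K\le50\delta^2.\tag{8}$$

In this section, $O(\cdot)$ hides constants that may depend on $\eta$ but not on $C_\eta$. For matrices it refers to the spectral norm. We take $C_\eta$ large enough to absorb these constants.

### C.1 Approximate Recovery of the Transform

**Lemma 2.** *Run Algorithm 1 after replacing a fixed set of at most two samples by zero, and let $R=L^{-T}W$. With probability at least $1-2N^{-20}$, the following hold. No sample outside $\Theta$ is trimmed, and the singular values of $R$ are $1+O(\delta)$. Exactly $m$ vectors are returned, and up to order and signs,*

$$|Rx_k-e_k|=O(\delta)\qquad(k=1,\dots,m).$$

*Proof.* Let $A$ consist of the indices outside $\Theta$ that were not replaced. We work on the event of Lemma 1.

**Trimming.** Since $|A|\ge n-q-2$ and $n\ge Kr$, we have $n^{-1}\sum_{j\in A}S_j^TS_j=I+O(\delta)$. As long as no sample in $A$ has been trimmed,
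$$(RR^T)^{-1}=LW^{-2}L^T\succeq\frac1n\sum_{j\in A}S_j^TS_j\succeq\frac12I.$$
Thus $\|X_jW\|^2=\|S_jR\|^2\le2\mu^2$ for $j\in A$. By induction, no sample in $A$ is ever trimmed.

At termination, $\|Y_j\|^2\le2\mu^2$ for every $j$, so
$$I=\frac1n\sum_jY_j^TY_j=R^T(I+O(\delta))R+O(q\mu^2/n).$$
Here $q\mu^2/n\le\mu^2/K$, so the singular values of $R$ are $1+O(\delta)$.

The later steps of Algorithm 1, and program (2), do not depend on the choice of orthonormal basis for $\mathbb R^m$. Using the polar decomposition, we multiply $W$ on the right by an orthogonal matrix and assume that $R=I+O(\delta)$.

**Feasibility.** By Cauchy–Schwarz and (6), every symmetric $G$ satisfies
$$\sum_k\langle\Sigma_{jk},G\rangle^2\le\sum_k\operatorname{tr}(\Sigma_{jk}G^2)\le\beta\|G\|_F^2.$$
So the two missing samples change the expectation $D(G)$ by at most $2\sqrt\beta\|G\|_F/n$ in Frobenius norm. By (5) and (8), $\beta\log N/\sqrt n\le\delta\gamma$. Lemma 1 now gives

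$$\Big\|\frac1n\sum_{j\in A}S_j^TGS_j-D(G)\Big\|_F=O(\delta)\gamma\|G\|_F\qquad(G\in\mathbb S_0).\tag{9}$$

Let $w^\circ$ be the indicator of the complement of $\Theta$, and let $\Psi^\circ(G)=R^TD(G)R$. This pair satisfies the first constraint of (1), by (9). It satisfies the second because $\sum_iD(E_i)^2=\operatorname{diag}(\|\Delta_k\|_F^2)_k$, and hence
$$\sum_i\Psi^\circ(E_i)^2\preceq\|R\|^4\gamma^2I\preceq2\gamma^2I.$$

**Every feasible point is accurate on $\mathcal G$.** Let $w\in[0,1]^n$ satisfy $\sum_j(1-w_j)\le q$, and let $G\in\mathcal G$. Then $\sum_j|w_j-w_j^\circ|\le2q$, so
$$\|\Gamma_w(G)-\Gamma_{w^\circ}(G)\|\le\frac{4q\mu^2}{nr\gamma^2}\le\frac{4\mu^2}K.$$
We also have $\|D(G)\|\le1$. Together with (9) and $R=I+O(\delta)$, this gives $\Gamma_w(G)=D(G)+O(\delta)$. Consequently, for any feasible $\Psi$ and all $G\in\mathcal G$,

$$\|\Gamma(G)-D(G)\|=O(\delta),\qquad\|\Psi(G)-D(G)\|\le\frac\eta{20}+O(\delta).\tag{10}$$

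**Every accepted vector is close to an axis.** Suppose $\Gamma(\widehat G)$ has a top eigenvalue gap of at least $\eta/2$. By (10), the diagonal matrix $D(\widehat G)$ has a unique largest entry, say the $k$-th. By the Davis–Kahan theorem, the accepted vector is within $O(\delta)$ of $\pm e_k$.

**Every axis is found.** Let $G_k=\Delta_k/\gamma^2$. Since $\|\Delta_k\|\le1/r$, we have $G_k\in\mathcal G$. By (4), the $k$-th diagonal entry of $D(G_k)$ exceeds all the others by at least $\eta$.

Consider the symmetric set $\mathcal K=\{G:\|\Psi(G)\|\le t\gamma\eta/20\}$. Here $t\gamma\eta/20=2\gamma\sqrt{\log(4m)}$. By (F1) and the second constraint of (1), $\mathcal K$ has Gaussian measure at least $1/2$. The shift $H=t\gamma G_k$ satisfies $\|H\|_F\le t$, so by symmetry

$$\mathbb P(G\in\mathcal K+H)=e^{-\|H\|_F^2/2}\,\mathbb E\big[1_{\mathcal K}(G)\cosh\langle G,H\rangle\big]\ge\tfrac12e^{-t^2/2}.$$

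On this event $\|M-\Psi(G_k)\|\le\eta/20$, and therefore $\|M-D(G_k)\|\le\eta/10+O(\delta)$. Since $G_k$ competes in the definition of $\widehat G$, we also have $\|\Gamma(\widehat G)-M\|\le\eta/10+O(\delta)$. Hence
$$\|\Gamma(\widehat G)-D(G_k)\|\le\frac\eta5+O(\delta).$$

The top gap of $\Gamma(\widehat G)$ is thus at least $3\eta/5-O(\delta)\ge\eta/2$. By (10), the largest entry of $D(\widehat G)$ is the $k$-th. So the trial yields a vector within $O(\delta)$ of $\pm e_k$.

The probability that some axis is missed in all trials is at most $mN^{-25}$. The rule for discarding vectors keeps exactly one per axis. ∎

### C.2 Recovery of the Groups

**Lemma 3.** *With probability at least $1-N^{-15}$, two distinct indices outside $\Theta$ are joined if and only if they belong to the same cluster.*

*Proof.* Fix $i,j\notin\Theta$, and condition on the run of Algorithm 1 that omits them. This run is independent of $S_i$ and $S_j$. On the event of Lemma 2, the vectors $y_k=Rx_k$ satisfy $|y_k-e_k|=O(\delta)$. With $F=S_i^TS_j$,
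$$T_{ij}=\frac rm\sum_k(y_k^TFy_k)^2.$$
The entries of $F$ are centered and uncorrelated, and $\mathbb EF_{ab}^2=\operatorname{tr}(\Sigma_{ia}\Sigma_{jb})\le1/r$.

First consider $T^\circ=(r/m)\sum_kF_{kk}^2$. Its expectation is $1$ if $i$ and $j$ share a cluster. It is at most $1-\eta$ if they lie in different clusters, and it equals $r/d\le1-\eta$ if either is a diffuse outlier. The summands $rF_{kk}^2$ are independent, and each has $L^2$ norm at most $9$ by (F3). Thus $\operatorname{Var}T^\circ\le81/m$. By (F3) and Markov's inequality, with probability at least $1-N^{-22}$,
$$|T^\circ-\mathbb ET^\circ|\le\frac{C\log^2N}{\sqrt m}\le\frac C{\sqrt{C_\eta}}.$$

Next let $\varepsilon_k=\langle F,y_ky_k^T-e_ke_k^T\rangle$, so that $\mathbb E\varepsilon_k^2=O(\delta^2)/r$. By (F3), the polynomial $T'=(r/m)\sum_k\varepsilon_k^2$ has $L^2$ norm $O(\delta^2)$. In the same way as before, with probability at least $1-N^{-22}$,
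$$T'=O(\delta^2\log^2N)=O(1/C_\eta).$$

The triangle inequality gives $|\sqrt{T_{ij}}-\sqrt{T^\circ}|\le\sqrt{T'}$. Hence $|T_{ij}-\mathbb ET^\circ|<\eta/2$ for large $C_\eta$. A union bound over pairs completes the proof. ∎

**Lemma 4.** *On the event of Lemma 3, exactly $c$ groups are kept, and after relabeling $\Omega_\ell\subseteq J_\ell\subseteq\Omega_\ell\cup\Theta$.*

*Proof.* If $i\in\Omega_\ell$, then $\Omega_\ell\subseteq V_i\subseteq\Omega_\ell\cup\Theta$. If $i\in\Theta_0$, then $V_i\subseteq\{i\}\cup\Theta$. Since $|\Omega_\ell|>3q+1$, every inlier is a seed.

Let $i$ be any seed. Some $j\notin\Theta$ has $|V_i\triangle V_j|\le q$. Then $|V_j|>q+1$, so $j$ lies in some $\Omega_\ell$. Every $j'\in\Omega_\ell$ satisfies $|V_i\triangle V_{j'}|\le2q$. Every $j'\notin\Omega_\ell\cup\Theta$ satisfies $|V_i\triangle V_{j'}|\ge|\Omega_\ell|-q>2q$.

So the group of $i$ lies between $\Omega_\ell$ and $\Omega_\ell\cup\Theta$. Two such groups share more than $q$ indices exactly when they contain the same cluster. ∎

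### C.3 Exact Recovery of the Transform

Fix a cluster $\Omega=\Omega_\ell$. Write $s=|\Omega|$, $P_k=P_{\ell k}$ and $\Lambda(G)=s^{-1}\sum_{j\in\Omega}S_j^TGS_j$. Since $s\ge Kr$, Lemma 1 gives

$$\Lambda(I)=I+O(\delta),\qquad\big\|\Lambda(G)-\operatorname{diag}(\langle P_a,G\rangle/r)_a\big\|_F=O(\delta)\frac{\|G\|_F}{\sqrt r}.$$

Together with (3), this implies

$$\|\Lambda(G)\|\le\frac{2\|G\|_F}{\sqrt r},\qquad h^T\Lambda(I-P_k)h\ge(\eta-O(\delta))|h|^2\quad(h\perp e_k).\tag{11}$$

Let $Q_k$ project onto the row space of $S_\Omega[e_k]$, which has dimension at most $r$. Condition on the $k$-th columns of the samples, and fix an orthonormal basis of this row space. For each basis vector $u$, the matrix $\sum_ju_jS_j$ without column $k$ has the law of a single sample without column $k$. By (7), with probability at least $1-rN^{-24}$,

$$\|S_\Omega[h]Q_k\|_F^2\le r\mu^2|h|^2\qquad\text{for all }h\perp e_k.\tag{12}$$

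These estimates hold for all $\ell$ and $k$ with probability at least $1-N^{-18}$.

**Lemma 5.** *Assume the estimates above, and the event of Lemma 2 for the run on all the data. If $\Omega\subseteq J\subseteq\Omega\cup\Theta$, then (2) has a unique solution, and $W\widehat x_k$ is a nonzero multiple of $l_k$.*

*Proof.* As in Lemma 2, take $R=I+O(\delta)$. Put $Z_j=Y_jR^{-1}$. Then $Z_j=S_j$ on $\Omega$, and $\|Z_j\|\le2\mu$ on $J\setminus\Omega$. Substituting $y=Rx$ turns (2) into

$$\min_y f(y):=\|Z_J[y]\|_*\quad\text{s.t.}\quad\langle b,y\rangle=1,$$

where $b=R^{-T}x_k$ satisfies $|b-e_k|=O(\delta)$.

Let $P$ and $Q$ project onto the column and row spaces of $Z_J[e_k]$. Their rank is at most $r+q\le2r$. Every matrix $B$ satisfies $\|B\|_*\ge\|PBQ\|_*+\|(I-P)B(I-Q)\|_*$. For $y=\zeta e_k+h$ with $h\perp e_k$, it follows that

$$f(y)\ge|\zeta|f(e_k)+\|(I-P)Z_J[h]\|_*-2\|Z_J[h]Q\|_*.\tag{13}$$

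**The last term is small.** The range of $Q$ lies in $\operatorname{range}(Q_k)\oplus\mathbb R^{J\setminus\Omega}$. By (12),
$$\|Z_J[h]Q\|_F^2\le(r+4q)\mu^2|h|^2\le2r\mu^2|h|^2.$$
Using the rank bound, $s\ge Kr$ and (8),
$$\|Z_J[h]Q\|_*\le2r\mu|h|=O(\delta)\sqrt{sr}\,|h|.$$

**The middle term is large.** We have $P\preceq P_k+P'$ for a projector $P'$ of rank at most $q$. Let $B=(I-P)S_\Omega[h]$. By (11) and $q\le\eta^2r/100$,
$$\|B\|_F^2\ge s\,h^T\Lambda(I-P_k-P')h\ge s\big(\eta-O(\delta)-2\sqrt{q/r}\big)|h|^2\ge\frac{\eta s}2|h|^2.$$
Again by (11),
$$\|BB^T\|_F\le\|S_\Omega[h]S_\Omega[h]^T\|_F=s\max_{\|G\|_F=1}h^T\Lambda(G)h\le\frac{2s}{\sqrt r}|h|^2.$$
Hölder's inequality for the singular values gives $\|B\|_F^3\le\|B\|_*\|BB^T\|_F$. Since $B$ is a submatrix of $(I-P)Z_J[h]$,
$$\|(I-P)Z_J[h]\|_*\ge\|B\|_*\ge\frac{\eta^{3/2}}6\sqrt{sr}\,|h|.$$

**Conclusion.** We have $f(e_k)\le\sqrt{2r}\,\|Z_J[e_k]\|_F\le2\sqrt{sr}$. For feasible $y$, the constraint gives $|\zeta|\ge(1-O(\delta)|h|)/b_k$. Substituting all these bounds into (13),
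$$f(y)\ge f(e_k/b_k)+\Big(\frac{\eta^{3/2}}6-O(\delta)\Big)\sqrt{sr}\,|h|.$$
So $y=e_k/b_k$ is the unique minimizer, and $W\widehat x_k=L^TR\widehat x_k=l_k/b_k$. ∎

### C.4 Removal of the Remaining Outliers

The events used in Lemmas 2–5 hold together with probability at least $1-N^{-10}$. Lemmas 4 and 5 prove part 1 of Theorem 2.

Let $J$ be the group containing $\Omega_\ell$, and consider $X_J[l_k]$. Its row space projector is block diagonal for a partition of $J$ exactly when its null space splits along that partition. This happens exactly when the column spans of the parts are independent.

Almost surely, every $r$ inlier columns form a basis of $U_{\ell k}$. Since $|\Omega_\ell|>r$, these columns cannot be divided into two nonempty sets with independent spans. Hence $\Omega_\ell$ lies in a single connected component. This component is the largest, because $|J\setminus\Omega_\ell|\le q<|\Omega_\ell|$. Intersecting over $k$ proves part 2.

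Under the unambiguity condition, there is a $k$ for which the columns in $\Omega_\ell$ and those in $J\setminus\Omega_\ell$ have independent spans. For this $k$, the largest component is exactly $\Omega_\ell$. Thus $\widehat\Omega_\ell=\Omega_\ell$, and the unassigned samples are precisely the outliers. Finally, each $U_{\ell k}$ is the column space of $X_{\Omega_\ell}[l_k]$. This proves part 3. ∎

## D PROOF OF THEOREM 3

Put
$$B_{\ell k}=\frac{P_{\ell k}}r-\frac Id,\qquad v=\|B_{\ell k}\|_F^2=\frac1r-\frac1d\ge\frac\xi r,\qquad\pi=\frac sn,\qquad\gamma_0^2=c\pi^2v.$$

For fixed $M$, the variable $\langle B_{\ell k},M\rangle$ is a centered function of a Haar rotation, with Lipschitz constant at most $2\|M\|_F/r$. By (F4), it is subgaussian with variance proxy

$$\frac{C\|M\|_F^2}{r^2d}\le\frac{Cv\|M\|_F^2}{\xi rd}.\tag{14}$$

Let $\varepsilon=\xi/4$. Since $rd\ge C_\xi\log N$, each estimate below fails with probability at most $N^{-20}$ when $C_\xi$ is large. There are at most $4N^4$ of them.

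**Separation.** For $(\ell,k)\ne(\ell',k')$, (14) gives
$$\frac1r\operatorname{tr}(P_{\ell k}P_{\ell'k'})=\frac rd+r\langle B_{\ell k},B_{\ell'k'}\rangle\le1-\xi+\varepsilon.$$
So (3) holds with $\eta=\xi/4$.

**The value of $\beta$.** By (F2), $\|\sum_kP_{\ell k}\|\le C(mr/d+\log N)$. We may therefore take $\beta=C(1+m/d)$.

**Contrast.** Fix $k$, and let $F_\ell=\pi\sum_{i\le\ell}B_{ik}$, so that $F_c=\Delta_k$. Then
$$\|F_\ell\|_F^2=\ell\pi^2v+2\pi\sum_{i\le\ell}\langle B_{ik},F_{i-1}\rangle.$$
Consider the martingale
$$M_\ell=2\pi\sum_{i\le\ell}\langle B_{ik},F_{i-1}\rangle\,1\{\|F_{i-1}\|_F\le2\gamma_0\}.$$
Applying (14) conditionally to its increments shows that $M_\ell$ is subgaussian with variance proxy $C\gamma_0^4/(\xi rd)$. Hence $|M_\ell|\le\varepsilon\gamma_0^2$ for all $\ell$. By induction, all the indicators then equal one, and
$$\big|\|\Delta_k\|_F^2-\gamma_0^2\big|\le\varepsilon\gamma_0^2.$$

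For $k'\ne k$, condition on $\Delta_{k'}$, whose Frobenius norm is at most $2\gamma_0$. Applying (14) to the independent summands of $\Delta_k$ gives $|\langle\Delta_k,\Delta_{k'}\rangle|\le\varepsilon\gamma_0^2$.

With $\gamma^2=2\gamma_0^2$, we obtain $\|\Delta_k\|_F\le\gamma$ and
$$\langle\Delta_k,\Delta_k-\Delta_{k'}\rangle\ge(1-2\varepsilon)\gamma_0^2\ge\frac{\gamma^2}4\ge\eta\gamma^2.$$
This is (4).

**Sample size.** Finally,
$$n\gamma^2=\frac{2cs^2v}n\ge\frac{2\xi\alpha s}r.$$
The hypotheses of Theorem 3 therefore imply (5) for large $C_\xi$. We apply Theorem 2 conditionally on the subspaces. ∎

## E PROOF OF THEOREM 4

Average over the random subspaces. The matrix $S_{\Omega_\ell}[e_k]$ is then invariant in law under left rotations. Its Gram matrix is a scaled Wishart matrix with $r\ge|\Omega_\ell|$ degrees of freedom, and so has a density. By the polar decomposition, $S_{\Omega_\ell}[e_k]$ has a density too. These matrices are independent over $\ell$ and $k$, and independent of the diffuse outliers. Hence, for every $L$, the law of $\mathcal X$ is absolutely continuous with respect to Lebesgue measure.

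Regard the estimator as a measurable function of the data and a random seed. The sets on which it outputs different classes of transforms are disjoint. The product of Lebesgue measure with the law of the seed is $\sigma$-finite, so only countably many of these sets have positive measure. By absolute continuity, every other class is recovered with probability zero. ∎
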